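\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Attainable workload distributions of single server queues\\ in a Markovian environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The workload of a stable MAP/PH/1 queue with an irreducible environment is of phase type. We determine which phase-type distributions occur. They are exactly those with an atom at zero, a density that is positive at zero, and a simple dominant pole. Each of them is the workload distribution of an MMPP/M/1 queue and the waiting time distribution of a MAP/M/1 queue. In particular, the workload transform can vanish at any finite set of non-real points of the right half-plane. We then bound the number of environment states that are needed, for arbitrary service times with a finite mean workload. With an $N$-state MMPP, the workload in each state dominates in convex order the Erlang-$N$ distribution with the same mean, and this is sharp. Over all $N$-state MAPs with $N\ge2$, the infimum of the squared coefficient of variation of the stationary workload lies between $1/(16N)$ and $1/(N-1)$.
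\end{abstract}

\section{Introduction}

Much of the numerical work on queues with correlated arrivals rests on one structural fact. If customers arrive according to a Markovian Arrival Process (MAP) and their service times are of phase type, then the stationary workload is again of phase type \cite{asmussen00,ramaswami90}. In this paper, we study the converse. Which distributions are the workload of such a queue, and how large must the environment be to produce them?

For renewal arrivals, the possibilities are narrow. The waiting time of a GI/G/1 queue is a geometric sum of independent ladder heights \cite{asmussenAPQ}. It is therefore infinitely divisible, and its Laplace transform has no zeros in the right half-plane. It is also new worse than used \cite{brown90}, so its squared coefficient of variation is at least one. These restrictions hold for every service time distribution.

Our question comes from the corrected phase-type approximations of Vatamidou, Adan, Vlasiou and Zwart \cite{vavz}. They approximate a heavy-tailed MAP/G/1 queue by a MAP/PH/1 base model plus a correction term. An unusual feature of their formulas is that they involve the \emph{zeros} of the workload transforms of the base model. These zeros are stated to lie in the left half-plane \cite[Proposition 3.1]{vavz}, as for the waiting time under renewal arrivals, and their negatives serve as rates of Erlang variables in the correction term. One is thus led to ask how much of the renewal structure survives in a Markovian environment.

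We give a two-part answer. If the number of states is free, almost nothing survives. Every phase-type distribution that meets three simple necessary conditions is exactly the workload distribution of a queue with exponential service times and Markov-modulated Poisson (MMPP) arrivals. The same class describes the waiting times of MAP/PH/1 queues. It follows that the statement on the zeros does not hold in general.

If the number of states $N$ is fixed, a restriction on variability survives, and it does not involve the service time distribution. For MMPP arrivals and a finite mean workload, the workload is at least as variable, in convex order, as an Erlang distribution with $N$ phases. For general MAPs, the stationary workload has squared coefficient of variation at least $1/(16N)$. The order $1/N$ is attained with exponential service times. Hence no choice of service time distribution, light-tailed or heavy-tailed, can replace environment states.

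We briefly explain the methods. For the first part, we read the matrix-geometric solution of Neuts \cite{neuts81} backwards: we prescribe the rate matrix and solve for the arrival process. The difficulty is to make all rates non-negative, and we resolve it with a representation of the target density that has no zero transition rates. For the second part, we build a submartingale from the running maximum of the net input and its expected further increase. General MAPs need an additional Fourier estimate along the cycles of the environment.

The closest earlier results concern phase-type distributions themselves. O'Cinneide \cite{ocinneide90} characterized them, and we use his theorem; see \cite{horvath15} for a constructive proof. Aldous and Shepp \cite{aldous87} proved that a phase-type distribution of order $n$ has squared coefficient of variation at least $1/n$, and O'Cinneide \cite{ocinneide91} strengthened this to convex order. We borrow from them the idea of ordering the states by an expected remaining lifetime. Applied to a queue with $k$ service phases, their results give the bound $1/(Nk)$. This bound vanishes as $k\to\infty$, so it says nothing about general service times. Inverse problems for queues are surveyed in \cite{asanjarani21}, where the aim is to recover parameters from observations. We are not aware of an earlier description of the attainable distributions.

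Section~\ref{s:model} presents the model. In Section~\ref{s:range}, we characterize the attainable distributions and discuss the zeros of their transforms. In Section~\ref{s:states}, we bound the number of states. Appendix~\ref{a:aux} contains auxiliary results and Appendix~\ref{a:proofs} the proofs. A running example accompanies the text.

\section{Presentation of the model}\label{s:model}

We consider a FIFO single server queue fed by a MAP with environment $\{J_t\}$ on $\{1,\dots,N\}$. The matrix $C$ holds the rates of transitions without an arrival, and the non-negative matrix $D\neq0$ holds those with an arrival. Throughout, $C+D$ is an irreducible generator with stationary vector $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$. We write $\e$ for a column vector of ones and $\lambda=\boldsymbol\pi D\e$ for the arrival rate. Service times are positive, i.i.d., independent of the arrival process, and distributed as a variable $B$ with mean $\mu$. We always assume that $\lambda\mu<1$.

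A state $j$ is called \emph{switching} if $D_{jk}>0$ for some $k\ne j$, and $m$ denotes the number of switching states. The MAP is an MMPP precisely when $m=0$.

\subsection{Preliminaries}

Let $(V,J)$ be the time-stationary workload and environment state, and let $V_i$ be distributed as $V$ given $J=i$. Since transitions occur at constant rates in each state, $V_i$ is also the workload just before a transition from $i$. The transform $\widetilde\phi_i(s)$ of \cite{vavz} is thus a positive multiple of $\E e^{-sV_i}$.

We call any mixture of $V_1,\dots,V_N$ an \emph{observed workload}. The weights $\pi_i$ give $V$, and the weights $\pi_i(D\e)_i/\lambda$ give the waiting time $W$.

The time-reversed MAP has rates $\pi_jC_{ji}/\pi_i$ and $\pi_jD_{ji}/\pi_i$ from $i$ to $j$. Let $X_t$ be the work that it brings in $(0,t]$, minus $t$, and let $\pr_i$ denote its law when started in $i$. By the standard duality \cite[Chapter XI]{asmussenAPQ},
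\begin{equation}\label{e:dual}
 \pr(V_i\in\cdot)=\pr_i(M\in\cdot),\qquad M=\sup_{t\ge0}X_t .
\end{equation}
Our results are therefore also statements about ruin probabilities in a Markovian environment.

Inequalities between vectors or matrices are meant entrywise. We write $c^2(Y)=\Var Y/(\E Y)^2$, which may be infinite, and $Y\ge_{cx}Y'$ if $\E\varphi(Y)\ge\E\varphi(Y')$ for all convex $\varphi$.

\begin{definition}
A \emph{positive triple} $(\alpha,T,v)$ of order $n$ consists of a row vector $\alpha>0$, a column vector $v>0$, and an $n\times n$ matrix $T$ whose off-diagonal entries are strictly positive and whose eigenvalues have negative real parts. If $p=1-\alpha(-T)^{-1}v>0$, the triple \emph{represents} the distribution with atom $p$ at zero and density $\alpha e^{Tx}v$.
\end{definition}

\paragraph{Running example.}
Let $T_0$ be the $n\times n$ matrix with $-1$ on the diagonal, $1$ in the positions $(j,j-1)$, and zeros elsewhere. For small $\delta>0$, put $T_\delta=T_0+\delta\e\e^\top$. Take $\alpha=(\delta,\dots,\delta,1)$, and take $v$ proportional to $(1,\delta,\dots,\delta)^\top$, scaled so that $p=\delta$. This is a positive triple. As $\delta\to0$, its moments $k!\,\alpha(-T_\delta)^{-k-1}v$ converge to those of the Erlang distribution with $n$ phases of rate one. \hfill$\blacksquare$

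\section{Attainable distributions}\label{s:range}

We first state the characterization. We then construct the environment, and finally apply the construction to the zeros of the transforms.

\subsection{Characterization}

\begin{definition}
A probability distribution on $[0,\infty)$ is \emph{admissible} if it consists of an atom $p\in(0,1)$ at zero and a density $f$ such that
\begin{enumerate}
\item $f$ is continuous and strictly positive on $[0,\infty)$;
\item the Laplace transform of $f$ is rational, it has a unique pole of maximal real part, and this pole is simple.
\end{enumerate}
\end{definition}

By O'Cinneide's theorem (Theorem~\ref{t:oc}), these are the phase-type distributions with an atom at zero, $f(0)>0$, and a simple dominant pole.

\begin{theorem}\label{t:char}
For a probability distribution $F$ on $[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is admissible.
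\item[(b)] $F$ is the distribution of an observed workload in some MAP/PH/1 queue.
\item[(c)] For every sufficiently large $\nu$, $F$ is the distribution of $V$ in some MMPP/M/1 queue with service rate $\nu$.
\item[(d)] For every sufficiently large $\nu$, $F$ is the distribution of $W$ in some MAP/M/1 queue with service rate $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

Any phase-type distribution becomes admissible when it is mixed, with arbitrarily small weights, with an atom at zero and an exponential distribution of sufficiently small rate. Hence the workload distributions of MMPP/M/1 queues are weakly dense among all distributions on $[0,\infty)$.

\subsection{Construction of the environment}

The first step is to choose a suitable representation of the target distribution.

\begin{lemma}\label{l:pos}
Every admissible distribution is represented by a positive triple.
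\end{lemma}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

Fix a positive triple with $p>0$. The Perron--Frobenius theorem gives $\eta>0$ and a column vector $w>0$ with $Tw=-\eta w$. Choose $\kappa>0$ so small that
\begin{equation}\label{e:kappa}
 \kappa w<v\qquad\text{and}\qquad \kappa w_i\alpha_j<p\,T_{ij}\quad(i\ne j).
\end{equation}
For large $\nu$, define
\begin{equation}\label{e:par}
\begin{gathered}
 S=I+T/\nu,\qquad z=S^{-1}v-\kappa w,\qquad \Delta=\diag(v_i/z_i),\\
 \beta=\frac{\alpha(S^{-1}\Delta-I)}{p-\alpha S^{-1}v/\nu},\qquad \gamma=\beta z .
\end{gathered}
\end{equation}
Our MMPP has arrival rate $\nu\Delta_{ii}$ in state $i\le n$ and no arrivals in state $n+1$. Its generator is $Z^{-1}Q'Z$, where $Z=\diag(z_1,\dots,z_n,1)$ and
\begin{equation}\label{e:gen}
 Q'=\begin{pmatrix}T(S^{-1}\Delta-I)-\kappa w\beta&\kappa(\gamma+\eta)w\\ \beta&-\gamma\end{pmatrix}.
\end{equation}
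For instance, take the triple $(\frac12,-1,1)$ of order one, with $w=1$, $\kappa=\frac23$ and $\nu=4$. We obtain a source with arrival rate $6$ when on, which turns off at rate $2$ and on at rate $1$. Its workload satisfies $\pr(V>x)=\frac12e^{-x}$.

\begin{proposition}\label{p:build}
Let $F$ be represented by a positive triple of order $n$. For exponential service times with any sufficiently large rate $\nu$, the following hold.
\begin{enumerate}
\item The formulas above define an MMPP with $n+1$ states for which $V$ has distribution $F$. Moreover,
\begin{equation}\label{e:phase}
 \E(e^{-sV};J=i)=z_i\Big(1+\frac s\nu\Big)\big[\alpha(sI-T)^{-1}\big]_i,\qquad i\le n .
\end{equation}
\item There is a MAP with $n+2$ states for which $W$ has distribution $F$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

\subsection{Zeros of the workload transforms}

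\paragraph{Running example (continued).}
We now let $\alpha$ be arbitrary. For $\delta=0$,
\begin{equation}\label{e:num}
 \det(sI-T_0)\,\big[\alpha(sI-T_0)^{-1}\big]_1=\sum_{j=1}^n\alpha_j(s+1)^{n-j}.
\end{equation}
In view of \eqref{e:phase}, we can thus prescribe as numerator any polynomial in $s+1$ with positive coefficients. This leads to the next result. \hfill$\blacksquare$

\begin{corollary}\label{c:zeros}
Let $\mathcal Z$ be a non-empty finite set of non-real points with positive real parts. There is an MMPP/M/1 queue in which $\E e^{-sV_1}$ vanishes on $\mathcal Z$, and one in which $\E e^{-sV}$ does. There is also a MAP/M/1 queue in which $\E e^{-sW}$ vanishes on $\mathcal Z$. These variables are not infinitely divisible.
\end{corollary}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

The assertion $\Re(y_{i,j})>0$ in \cite[Proposition 3.1]{vavz}, where $-y_{i,j}$ are the zeros of $\widetilde\phi_i$, is therefore an additional assumption. The factorization of the transforms in that paper does not depend on this sign, but the reading of the $y_{i,j}$ as Erlang rates does.

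\begin{remark}
The assumption can fail even in the running example of \cite{vavz}, which has Erlang-2 interarrival times. Let the phase rate be $a=1.8$, and first take $B\equiv1$. By the formula for $\widetilde\phi_1$ given there, every non-real solution of $(s-a)e^s=c$ with $\Re s>0$ is a zero of $\widetilde\phi_1$. Here $c=ae^{s_2/2}$, and $s_2$ solves $s_2-a=ae^{-s_2/2}$. One checks that $s_2>2.2$, so $c>5.4$.

On the curve $s=a-y\cot y+\ii y$, $\pi<y<2\pi$, the function $(s-a)e^s=-ye^{a-y\cot y}/\sin y$ takes every positive value. At points of the curve with $\Re s\le0$ we have $y<3\pi/2$, and so $|s-a|e^{\Re s}\le\sqrt{a^2+y^2}<5.1$. Thus there is a solution with $\Re s>0$. By Hurwitz's theorem, a nearby zero exists for Erlang-$k$ service times with mean one and all large $k$.
\end{remark}

\section{Number of environment states}\label{s:states}

The construction above uses about one environment state for each phase of the target distribution. One might hope to save states by choosing a richer service time distribution. In this section, $B$ has an arbitrary distribution, and we assume only that $\E V<\infty$.

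\subsection{An Erlang bound}

Let $U_N$ be an Erlang variable with $N$ phases and mean one.

\begin{theorem}\label{t:cx}
Consider a MAP/G/1 queue with $N$ states, $m$ of them switching, and $\E V<\infty$. Every observed workload $Y$, with mean $h$, satisfies
\begin{equation}\label{e:cx}
 Y\ge_{cx}h+(h-m\mu)^+(U_N-1),\qquad\text{and hence}\qquad \Var Y\ge\frac{\big((h-m\mu)^+\big)^2}{N}.
\end{equation}
In particular, for MMPP arrivals, $Y\ge_{cx}hU_N$ and $c^2(Y)\ge1/N$.
\end{theorem}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

For MMPP arrivals, the bound cannot be improved.

\begin{proposition}\label{p:sharp}
For every $N\ge1$, there is a sequence of $N$-state MMPP/M/1 queues along which $V_N/\E V_N$ converges in distribution to $U_N$ and $c^2(V_N)\to1/N$.
\end{proposition}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

\paragraph{Running example (continued).}
Let $N\ge2$, and apply Proposition~\ref{p:build} to the triple of Section~\ref{s:model} with $n=N-1$. As $\delta\to0$, we obtain $N$-state MMPP/M/1 queues with $c^2(V)\to1/(N-1)$. For the stationary workload, Theorem~\ref{t:cx} is thus sharp to within one state. \hfill$\blacksquare$

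\begin{remark}\label{r:shift}
With switching states, $c^2(V_i)$ has no positive lower bound. Take $N=2$, $B\equiv1$, $D_{12}=\delta$, $D_{21}=1/\delta$, and no other transitions. By Lindley's recursion, $V_1$ is stochastically smaller than the waiting time of an M/D/1 queue with arrival rate $\delta$ and service time $2$, so $\E V_1^2\to0$ as $\delta\to0$. Moreover, $V_2$ is distributed as $(V_1+1-\delta U_1)^+$, with $U_1$ independent of $V_1$. Hence $c^2(V_2)\to0$.
\end{remark}

\subsection{The stationary workload under general MAP arrivals}

The bound \eqref{e:cx} is empty when $h\le m\mu$. In that range, a string of arrivals can lift the workload to an almost deterministic level, as in Remark~\ref{r:shift}. For the \emph{stationary} workload to be concentrated, however, the arrival process must then hold it near this level for a long time. This requires very regular arrivals, and an $N$-state environment has limited regularity. The outcome is again a bound of order $1/N$.

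\begin{theorem}\label{t:map}
In every MAP/G/1 queue with $N$ states and $\E V<\infty$, we have $c^2(V)\ge1/(16N)$.
\end{theorem}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

Combining Theorems~\ref{t:cx} and~\ref{t:map} with the running example gives the following.

\begin{corollary}\label{c:inf}
For $N\ge2$, with infima over all stable $N$-state queues with $\E V<\infty$,
\[
 \frac1N\le\inf_{\mathrm{MMPP/G/1}}c^2(V)\le\frac1{N-1},\qquad
 \frac1{16N}\le\inf_{\mathrm{MAP/G/1}}c^2(V)\le\frac1{N-1}.
\]
\end{corollary}

\section{Conclusions}

The workload and the waiting time of MAP/PH/1 queues both range over exactly the admissible distributions, and exponential service times already produce all of them. The base model of a corrected phase-type approximation therefore need not have a transform that is zero-free in the right half-plane. On the other hand, a stationary workload with a small squared coefficient of variation $c^2$ needs of the order of $1/c^2$ environment states, whatever the service times. We have not determined the exact infima in Corollary~\ref{c:inf}. For the waiting time under general MAP arrivals, we have proved only the bound \eqref{e:cx}.

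\appendix

\section{Results on phase-type distributions and MAPs}\label{a:aux}

We use the following two known theorems.

\begin{theorem}[O'Cinneide \cite{ocinneide90}]\label{t:oc}
A distribution on $[0,\infty)$ with a rational Laplace transform, other than the point mass at zero, is of phase type if and only if its continuous density is strictly positive on $(0,\infty)$ and its transform has a unique pole of maximal real part.
\end{theorem}

\begin{theorem}[Poincar\'e, P\'olya; see {\cite[Section 2.24]{hlp}}]\label{t:polya}
If a real polynomial $q$ is strictly positive on $[0,\infty)$, then all coefficients of $(1+x)^kq(x)$ are strictly positive for large $k$.
\end{theorem}

The next lemma is the matrix-geometric solution \cite{neuts81}, with the arrival process as the unknown.

\begin{lemma}\label{l:geo}
Let $\nu>0$, let $R\ge0$ have spectral radius less than one, and let $K$ be a real matrix with $uK=0$ and $K\bar z=0$ for some vectors $u,\bar z>0$. Put
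\[
 C'=K-\nu R,\qquad D'=R(\nu I-K),\qquad Z=\diag(\bar z).
\]
Suppose that $C'$ has non-negative off-diagonal entries, that $D'$ is non-negative and non-zero, and that $C'+D'$ is irreducible. Then $(Z^{-1}C'Z,Z^{-1}D'Z)$ is a MAP, and its queue with exponential service times of rate $\nu$ is stable. The stationary probability of $k$ customers and state $i$ is proportional to $(uR^k)_i\bar z_i$. An arriving customer finds $k$ customers with probability proportional to $uR^{k+1}\bar z$.
\end{lemma}
\begin{proof}
Conjugating by $Z$ and replacing $u$ by $uZ$, we may assume that $\bar z=\e$. Then $(C'+D')\e=(I-R)K\e=0$, so we have a MAP. Furthermore,
\[
 u(C'+\nu R)=0,\qquad D'+R(C'-\nu I)+\nu R^2=0 .
\]
Thus $(uR^k)_{k\ge0}$ is a summable non-negative solution of the balance equations for the number of customers and the environment. This chain is irreducible and has bounded rates, so the normalized solution is its stationary distribution. Finally, $D'\e=\nu R\e$. This gives the distribution at arrivals, and also $\lambda=\nu\,\pr(V>0)<\nu$.
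\end{proof}

The last lemma adapts to MAPs the sector bound of Dmitriev and Dynkin \cite{dd46}. Its proof uses the standard cycle decomposition of a stationary chain \cite{kalpazidou}.

\begin{lemma}\label{l:sector}
Let $\omega,y_1,\dots,y_N$ be complex numbers of modulus at most one, and put
\[
 \mathcal Q=\sum_{i,j}\pi_i(C_{ij}+\omega D_{ij})\,y_i\overline{y_j},\qquad \mathcal E=-\Re\mathcal Q .
\]
Then $\mathcal E\ge0$ and $|\Im\mathcal Q|\le N\mathcal E/3+\sqrt{2N\lambda\mathcal E}$.
\end{lemma}
\begin{proof}
Draw an unmarked edge $i\to j$ of weight $\pi_iC_{ij}$ for $i\ne j$, and a marked edge $i\to j$ of weight $\pi_iD_{ij}$ for all $i,j$. At each vertex $j$, the incoming and outgoing weights both equal $-\pi_jC_{jj}$. The weights are therefore a sum of simple cycles $c$, loops included, with coefficients $w_c>0$. Accordingly, $\mathcal Q=\sum_cw_c\mathcal Q_c$, where
\[
 \mathcal Q_c=\sum_{a=(i\to j)\in c}\Big(\omega_a y_i\overline{y_j}-\tfrac12|y_i|^2-\tfrac12|y_j|^2\Big),
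\]
with $\omega_a=\omega$ on marked edges and $\omega_a=1$ otherwise. Since $|\omega_a|\le1$,
\[
 \mathcal E_c:=-\Re\mathcal Q_c\ge\tfrac12\sum_{a=(i\to j)\in c}|\omega_ay_i-y_j|^2 .
\]
Suppose that $c$ has length $\ell\le N$ and no marked edge. The discrete Fourier transform writes $\mathcal Q_c$ as a non-negative combination of the numbers $e^{2\pi\ii k/\ell}-1$. Hence $|\Im\mathcal Q_c|\le\cot(\pi/\ell)\,\mathcal E_c\le N\mathcal E_c/3$.

For the other cycles, we use $|\Im(\omega_ay_i\overline{y_j})|\le|\omega_ay_i-y_j|$, which gives $|\Im\mathcal Q_c|\le\sqrt{2N\mathcal E_c}$. Their coefficients sum to at most $\lambda$, the total weight of the marked edges. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proofs}\label{a:proofs}

\begin{proof}[Proof of Theorem~\ref{t:char}]
Lemma~\ref{l:pos} and Proposition~\ref{p:build}, proved below, show that (a) implies (c) and (d). Each of these implies (b). To show that (b) implies (a), we inspect the usual phase-type representation of the maximum $M$ in \eqref{e:dual}; see \cite{asmussen00}.

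Choose a representation of $B$ in which every phase can be reached. For a level $x\in[0,M)$, consider the jump that first takes $X$ above $x$. Record the environment state $j$ after this jump and the phase $k$ of the service time as it crosses $x$. Here $j$ ranges over the states that the reversed MAP can enter at an arrival. As a function of $x$, the pair $(j,k)$ is a terminating Markov chain with lifetime $M$. Let $H$ be its subgenerator and $\alpha^{(i)}$ its defective initial vector under $\pr_i$. The phase $k$ moves as in $B$. When the service time ends, the chain restarts according to $\alpha^{(j)}$, or terminates with probability $\pr_j(M=0)$.

With positive probability, the environment follows any prescribed finite path of possible transitions while $X$ stays non-positive, because each holding time may exceed the next service time. This has two consequences. First, $\pr_j(M=0)>0$ for some $j$, since $\pr(V=0)=1-\lambda\mu$, and hence $\pr_i(M=0)>0$ for every $i$. Second, $\alpha^{(i)}>0$. Indeed, we may end such a path with an arrival into $j$, and its service time is in phase $k$ at any given positive age with positive probability.

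Every service phase leads to the end of the service time, so $H$ is irreducible. An observed workload has density $f(x)=\alpha e^{Hx}(-H\e)$, where $\alpha>0$ is a mixture of the $\alpha^{(i)}$, and its atom $1-\alpha\e$ lies in $(0,1)$. The vector $-H\e$ is non-negative and non-zero, so $f>0$ on $[0,\infty)$. By the Perron--Frobenius theorem, $H$ has a unique eigenvalue of maximal real part, which is simple and has positive eigenvectors. It is therefore a simple pole of the transform of $f$, and it dominates all other poles.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pos}]
Write $f(x)=ae^{Ax}b$ with a real triple $(a,A,b)$ of minimal order. The eigenvalues of $A$ are then the poles of the transform, with multiplicities. Call a real triple $(a',A',b')$ of this order \emph{good} if
\begin{itemize}
\item $A'$ has a simple eigenvalue $-\eta'<0$ that exceeds the real parts of all its other eigenvalues;
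\item $\inf_{x\ge0}e^{\eta'x}a'e^{A'x}b'>0$.
\end{itemize}
By admissibility, $(a,A,b)$ is good. So are all nearby triples, because the spectral gap makes $e^{\eta'x}e^{A'x}$ continuous in $A'$, uniformly in $x\ge0$.

For $\delta>0$, put
\[
 L=I+\delta A,\quad a_1=aL^{-1},\quad b_1=L^{-1}b,\quad A_1=AL^{-1},\quad A_2=A_1-\delta b_1a_1 ,
\]
so that $L=(I-\delta A_1)^{-1}$. Fix $\delta$ so small that $(a_1,A_1,b_1)$ and $(a_1,A_2,b_1)$ are good. Theorem~\ref{t:oc}, applied after normalization, gives
\[
 a_1e^{A_2x}b_1=\alpha_1e^{T_2x}v_1 ,
\]
where $T_2$ is a phase-type subgenerator, $v_1=-T_2\e$ and $\alpha_1\ge0$. We delete the phases that cannot be reached from the support of $\alpha_1$. Then $T_1=T_2+\delta v_1\alpha_1$ is irreducible and has non-negative off-diagonal entries.

Let $g(s)$ be the Laplace transform of $a_1e^{A_2x}b_1$. The Sherman--Morrison formula gives
\begin{equation}\label{e:sm}
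 \alpha_1(sI-T_1)^{-1}v_1=\frac{g(s)}{1-\delta g(s)}=a_1(sI-A_1)^{-1}b_1 .
\end{equation}
The Perron eigenvalue of $T_1$ is a pole of the left-hand side. It is thus an eigenvalue of $A_1$, and hence negative. Consequently, $L'=(I-\delta T_1)^{-1}$ has strictly positive entries and spectral radius less than one. Differentiating \eqref{e:sm} at $s=1/\delta$ gives $\alpha_1(L')^kv_1=a_1L^kb_1$ for all $k\ge1$.

Now $\alpha=\alpha_1L'$, $T=(L'-I)/\delta$ and $v=L'v_1$ form a positive triple, and $\alpha(L')^kv=aL^kb$ for all $k\ge0$. Hence $\alpha T^kv=aA^kb$ for all $k\ge0$, that is, $\alpha e^{Tx}v=f(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:build}]
For large $\nu$, the matrix $S$ is positive and invertible. Since $Sw=(1-\eta/\nu)w$, its spectral radius is less than one. Put
\begin{equation}\label{e:target}
 p_0=p,\qquad p_k=\alpha S^{k-1}v/\nu\quad(k\ge1).
\end{equation}
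We have $\sum_{k\ge1}p_k\nu^kx^{k-1}e^{-\nu x}/(k-1)!=\alpha e^{Tx}v$. It therefore suffices to make $(p_k)$ the distribution of the number of customers, at an arbitrary time for part 1 and at arrivals for part 2. As $\nu\to\infty$, we have $S\to I$ and
\begin{equation}\label{e:lim}
 z\to v-\kappa w>0,\qquad \Delta\to I+\diag(c_j),\qquad \beta_j\to\frac{\alpha_jc_j}p,\qquad\text{where } c_j=\frac{\kappa w_j}{v_j-\kappa w_j}>0 .
\end{equation}

\emph{Part 1.} In Lemma~\ref{l:geo}, take $u=(\alpha/\nu,\ p-\alpha z/\nu)$ and
\[
 \bar z=\begin{pmatrix}z\\1\end{pmatrix},\qquad
 R=\begin{pmatrix}S&\kappa Sw\\0&0\end{pmatrix},\qquad
 \nu I-K=\begin{pmatrix}\nu S^{-1}\Delta+\kappa w\beta&-(\nu+\gamma)\kappa w\\-\beta&\nu+\gamma\end{pmatrix}.
\]
Both $u$ and $\bar z$ are positive for large $\nu$. From $\Delta z=v$ and $\beta z=\gamma$ we get $K\bar z=0$. The first $n$ coordinates of $uK$ vanish by the definition of $\beta$, and the last one then vanishes because $uK\bar z=0$. Multiplying out gives $D'=\diag(\nu\Delta,0)$ and $C'+D'=Q'$, the matrix in \eqref{e:gen}.

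For distinct $i,j\le n$, the limits \eqref{e:lim} give $Q'_{ij}\to c_j(T_{ij}-\kappa w_i\alpha_j/p)$, which is positive by \eqref{e:kappa}. The remaining off-diagonal entries also have positive limits. Thus Lemma~\ref{l:geo} applies for large $\nu$ and yields an MMPP. Since $R\bar z=\binom v0$, we have $uR^k\bar z=p_k$ for all $k\ge0$, as required. For $i\le n$, we have $(uR^k)_i=(\alpha S^k)_i/\nu$. Multiplying by $z_i(\nu/(\nu+s))^k$ and summing over $k\ge0$ gives \eqref{e:phase}.

\emph{Part 2.} We add one dimension to carry the atom. For small $\delta\ge0$, put
\[
 P=\begin{pmatrix}I&\delta\e\\-\delta\e^\top&1\end{pmatrix},\qquad
 \hat S=P^{-1}\begin{pmatrix}S&0\\0&0\end{pmatrix}P,\qquad
 \hat v=P^{-1}\begin{pmatrix}v\\1\end{pmatrix},
\]
and $\hat\alpha=(\alpha S^{-1},\ \nu p-\alpha S^{-1}v)P$. Then $\hat\alpha\hat S^k\hat v=\nu p_k$ for all $k\ge0$. Further, let
\[
 \hat z=\begin{pmatrix}z\\1/2\end{pmatrix},\qquad r=\hat v-\hat S\hat z,\qquad\hat\Delta=\diag(\hat v_i/\hat z_i).
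\]
We claim that for each large $\nu$ and all sufficiently small $\delta>0$,
\begin{gather}
 \hat\alpha>0,\qquad r>0,\qquad \hat Sr<r,\qquad \hat\alpha\hat S<\hat\alpha\hat\Delta,\label{e:in1}\\
 \hat S>0,\qquad\hat S^2<\hat S(I+\hat\Delta).\label{e:in2}
\end{gather}
At $\delta=0$ we have $r=\binom{\kappa Sw}{1}$ and $\hat\Delta=\diag(\Delta,2)$. By \eqref{e:lim}, the inequalities \eqref{e:in1} hold there for large $\nu$, and they persist for small $\delta$.

Next, the first $n$ columns of $P^{-1}$ equal $\binom{I}{\delta\e^\top}+O(\delta^2)$. Hence, for $k=1,2$ and $\delta\to0$, each entry of $\hat S^k$ is asymptotically equal to the corresponding entry of the positive matrix
\[
 \begin{pmatrix}S^k&\delta S^k\e\\ \delta\e^\top S^k&\delta^2\e^\top S^k\e\end{pmatrix}.
\]
Let first $\delta\to0$ and then $\nu\to\infty$. The ratio $(\hat S^2)_{ij}/\hat S_{ij}$ tends to $2$ for distinct $i,j\le n$, because $T_{ij}>0$, and it tends to $1$ for all other $i,j$. The limit of $1+\hat\Delta_{jj}$ exceeds $2$. This proves \eqref{e:in2}.

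For $u_0>0$, put $\hat\beta=\nu\hat\alpha(\hat\Delta-\hat S)/u_0>0$ and $\hat\gamma=\hat\beta\hat z$. In Lemma~\ref{l:geo}, take $u=(\hat\alpha,u_0)$ and
\[
 \bar z=\begin{pmatrix}\hat z\\1\end{pmatrix},\qquad
 R=\begin{pmatrix}\hat S&r\\0&0\end{pmatrix},\qquad
 K=\begin{pmatrix}\nu(\hat S-\hat\Delta)&\nu r\\ \hat\beta&-\hat\gamma\end{pmatrix}.
\]
As before, $K\bar z=0$ and $uK=0$, and $R$ has the same spectral radius as $S$. We find
\[
 C'=\begin{pmatrix}-\nu\hat\Delta&0\\ \hat\beta&-\hat\gamma\end{pmatrix},\qquad
 D'=\begin{pmatrix}\nu\hat S(I+\hat\Delta-\hat S)-r\hat\beta&\ \nu(r-\hat Sr)+\hat\gamma r\\0&0\end{pmatrix}.
\]
For large $u_0$, the first $n+1$ rows of $D'$ are strictly positive by \eqref{e:in1} and \eqref{e:in2}. Thus Lemma~\ref{l:geo} applies. An arriving customer finds $k$ customers with probability proportional to $uR^{k+1}\bar z=\hat\alpha\hat S^k\hat v=\nu p_k$.
\end{proof}

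\begin{proof}[Proof of Corollary~\ref{c:zeros}]
The polynomial $q(s)=\prod_{\zeta\in\mathcal Z}(s-\zeta)(s-\bar\zeta)$ is positive on the real line. By Theorem~\ref{t:polya} in the variable $s+1$, there are $k$ and $n$ such that
\[
 q_*(s):=(s+2)^kq(s)=\sum_{j=1}^na_j(s+1)^{n-j},\qquad a_1,\dots,a_n>0 .
\]
Consider the linear map $\alpha\mapsto\det(sI-T_\delta)[\alpha(sI-T_\delta)^{-1}]_1$ into the real polynomials of degree less than $n$. By \eqref{e:num}, it is bijective at $\delta=0$, and the preimage of $q_*$ is positive. Both properties persist for small $\delta>0$. Take this preimage as $\alpha$, and choose $v>0$ so small that $p>0$. By \eqref{e:phase}, the queue of Proposition~\ref{p:build} has $\E e^{-sV_1}=0$ on $\mathcal Z$.

Next, the function
\[
 \frac{q_*(s)}{(s+1)^{n-1}}\Big(1+\frac1{2s+1}\Big)
\]
vanishes on $\mathcal Z$. It is the transform of a finite positive measure with atom $a_1$ at zero and a continuous density of at least $\frac12a_1e^{-x/2}$. Its dominant pole $-\frac12$ is simple. After normalization the measure is admissible, and Theorem~\ref{t:char} gives the claims for $V$ and $W$.

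Finally, the transform of an infinitely divisible distribution on $[0,\infty)$ is the exponential of an analytic function on $\Re s>0$, so it has no zeros there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cx}]
We work with the reversed process in \eqref{e:dual} and put $h_j=\E_jM<\infty$. Let $\mu_j=\mu$ if $j$ is switching and $\mu_j=0$ otherwise. Note that if an arrival of the reversed process takes the environment from $i$ to $j\ne i$, then $j$ is switching.

Fix a convex, continuously differentiable $\varphi$ with bounded derivative. Such functions determine the convex order, since they include $\pm x$ and approximate each $(x-c)^+$ uniformly.

\emph{Step 1: a comparison function.} Let
\[
 \mathcal A=\{0\}\cup\bigcup_j[h_j,h_j+\mu_j]\cup[\max_jh_j,\infty).
\]
The set $[0,\infty)\setminus\mathcal A$ consists of bounded open intervals, which we call gaps. Each gap ends at some $h_j$, so there are at most $N$ of them. Attach independent exponential variables of mean one to the gaps. Let $\tau(\psi)$ be the integral over $[0,\psi]$ of the random function that equals $1$ on $\mathcal A$ and equals the attached variable on each gap. With $t^*=\min(\mathcal A\cap[t,\infty))$, define
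\[
 \Xi(x,\psi)=\varphi(x)+\int_0^\psi\E\varphi'\big(x+\tau(t^*)\big)\,dt,\qquad \psi\ge0 .
\]
The integrand is non-decreasing, so $\Xi(x,\cdot)$ is convex. Moreover,
\begin{equation}\label{e:xi}
 \Xi(x,\psi)=\E\varphi\big(x+\tau(\psi)\big)\qquad\text{for }\psi\in\mathcal A .
\end{equation}
Indeed, both sides have the same derivative on the intervals of $\mathcal A$. They also have the same increment across a gap of length $g$, by the identity $\E\varphi(c+gU_1)-\varphi(c)=g\,\E\varphi'(c+gU_1)$.

For each state $j$, put
\[
 \Xi_j(x,\psi)=\begin{cases}\Xi(x,\psi),&\psi\le h_j,\\ \Xi(x+\psi-h_j,h_j),&\psi>h_j .\end{cases}
\]
By \eqref{e:xi}, the second expression equals $\E\varphi(x+\tau(h_j)+\psi-h_j)$. This gives three properties.
\begin{enumerate}
\item[(i)] $\Xi_j(x,\cdot)$ is convex.
\item[(ii)] $\Xi_j(x,\cdot)=\Xi(x,\cdot)$ on $[0,h_j+\mu_j]$.
\item[(iii)] If $\psi\le h_j$, the line through $(\psi,\Xi(x,\psi))$ with slope $\E\varphi'(x+\tau(\psi^*))$ lies below both $\Xi(x,\cdot)$ and $\Xi_j(x,\cdot)$.
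\end{enumerate}

\emph{Step 2: a submartingale.} Observe the process just after its $n$th transition, where an arrival without a change of state also counts as a transition. Let $\mathcal F_n$ be the history up to this time, let $M_n$ be the running maximum, and put $\Psi_n=\E(M\mid\mathcal F_n)-M_n$. If the current state is $j$ and $X$ lies at distance $y$ below $M_n$, then $\Psi_n=\E_j(M-y)^+$. Hence $0\le\Psi_n\le h_j$, and $\Psi_n=h_j$ when a new maximum has just been reached.

Condition on $\mathcal F_n$. Let the state be $i$, and write $x=M_n$ and $\psi=\Psi_n\le h_i$. Let $\ell$ be the line in (iii). The variable $\zeta=M_{n+1}-x+\Psi_{n+1}$ has conditional mean $\psi$. If the next state is $j$, then, whether or not the maximum increases,
\[
 \Xi(M_{n+1},\Psi_{n+1})=\Xi_j(x,\zeta).
\]
Condition further on $j$ and on whether the transition carries an arrival, and let $\bar\zeta$ be the resulting conditional mean of $\zeta$. By (i) and Jensen's inequality, the conditional mean of $\Xi_j(x,\zeta)$ is at least $\Xi_j(x,\bar\zeta)$. We check that
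\[
 \Xi_j(x,\bar\zeta)\ge\ell(\bar\zeta).
\]
For $j=i$, this is (iii). For $j\ne i$ without an arrival, $\zeta\le h_j$. For $j\ne i$ with an arrival, $j$ is switching and $\zeta\le h_j+B$, where $B$ is the new service time. In both of the latter cases $\bar\zeta\le h_j+\mu_j$, so (ii) and (iii) give $\Xi_j(x,\bar\zeta)=\Xi(x,\bar\zeta)\ge\ell(\bar\zeta)$.

Averaging, we obtain
\[
 \E\big(\Xi(M_{n+1},\Psi_{n+1})\mid\mathcal F_n\big)\ge\ell(\psi)=\Xi(M_n,\Psi_n).
\]

\emph{Step 3: conclusion.} We have $M_n\uparrow M$ and $\E_i\Psi_n=\E_i(M-M_n)\to0$. Since $|\Xi(x,\psi)-\varphi(x)|\le\psi\sup|\varphi'|$, Step 2 and \eqref{e:xi} yield
\[
 \E_i\varphi(M)\ge\Xi(0,h_i)=\E\varphi\big(\tau(h_i)\big).
\]
We can write $\tau(h_i)=h_i+\sum_{k=1}^Ng_k(E_k-1)$, where the $E_k$ are independent exponential variables of mean one and the $g_k$ are the lengths of the gaps below $h_i$, padded with zeros. Their sum $b_i$ is at least $(h_i-m\mu)^+$. By exchangeability, the conditional mean of $\tau(h_i)$ given $U_N=\sum_kE_k/N$ is $h_i+b_i(U_N-1)$. Hence $V_i\ge_{cx}h_i+b_i(U_N-1)$.

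If $Y$ is the mixture with weights $q_i$, Jensen's inequality gives $Y\ge_{cx}h+b(U_N-1)$, where $b=\sum_iq_ib_i\ge(h-m\mu)^+$. The variable $h+b(U_N-1)$ increases in convex order with $b\ge0$, and \eqref{e:cx} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Let the service rate be one and fix $q\in(0,1)$. Let $Y_1,\dots,Y_N$ be independent, each being a sum of $k$ service times with probability $(1-q)q^k$, $k\ge0$. This is the workload distribution of the M/M/1 queue with load $q$. The sum $\Sigma=Y_1+\dots+Y_N$ has $c^2(\Sigma)=(2-q)/(qN)$, and $\Sigma/\E\Sigma$ converges in distribution to $U_N$ as $q\to1$. This settles $N=1$. For $N\ge2$, it suffices to approximate $\Sigma$ by $V_N$ in distribution and in the first two moments.

Let the reversed environment run through the cycle $N\to N-1\to\dots\to1\to N$. The states $2,\dots,N$ have arrival rate $qr$ and are left at rate $(1-q)r$. State $1$ has arrival rate $q$ and is left at rate $1/r$. Under $\pr_N$, let $\xi_k$ be the increment of $X$ over the $k$th cycle, and let $\zeta_k\ge0$ be its largest increment from the start of that cycle to a time within it. The pairs $(\xi_k,\zeta_k)$ are i.i.d., and
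\[
 M=\sup_{k\ge1}(\xi_1+\dots+\xi_{k-1}+\zeta_k).
\]
Let $r\to\infty$. The work brought in states $N,\dots,2$ is distributed as $Y_2+\dots+Y_N$, the time spent there tends to zero, and the stay in state $1$ tends to infinity. Thus $\zeta_1$ is stochastically smaller than $\Sigma$ and converges to it in distribution.

Fix $0<\theta<1-q$ and put $c=\theta-q\theta/(1-\theta)>0$. Then $\E e^{\theta\Sigma}<\infty$ and
\[
 \E e^{\theta\xi_1}\le\frac{(\E e^{\theta Y_1})^{N-1}}{1+cr}\longrightarrow0 .
\]
In particular, the queue is stable for large $r$, and $\sum_{k\ge2}\E e^{\theta(\xi_1+\dots+\xi_{k-1}+\zeta_k)}\to0$. It follows that $\pr_N(M\ne\zeta_1)\to0$ and that $\E_Ne^{\theta M}$ stays bounded. Hence $M$ converges to $\Sigma$ in distribution and in all moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:map}]
The case $N=1$ is covered by Theorem~\ref{t:cx}, so let $N\ge2$. Choose the unit of time so that $\E V=1$, and suppose that $\sigma^2=\Var V<1/(16N)$. Then \eqref{e:cx} gives $1-N\mu<1/4$, and stability implies
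\begin{equation}\label{e:lambda}
 \lambda<1/\mu<4N/3 .
\end{equation}

For a bounded function $g$ with a bounded continuous derivative, stationarity gives, for each $j$,
\begin{equation}\label{e:bal}
 \E\big(g'(V);V>0,J=j\big)=\sum_iC_{ij}\E\big(g(V);J=i\big)+\sum_iD_{ij}\E\big(g(V+B);J=i\big),
\end{equation}
where $B$ is independent of $(V,J)$. Let $\chi(x)=1-((1-x)^+)^3$ for $x\ge0$. This function is non-decreasing with values in $[0,1]$, and
\[
 \chi(0)=0,\qquad 1-\chi(x)\le(x-1)^2,\qquad \chi'(x)\le3(x-1)^2 .
\]
Taking $g=\chi$ in \eqref{e:bal} and summing over $j$, we get
\begin{equation}\label{e:flux}
 \sum_i(D\e)_i\,\E\big(\chi(V+B)-\chi(V);J=i\big)=\E\big(\chi'(V);V>0\big)\le3\sigma^2 .
\end{equation}

Now take $g(x)=\chi(x)e^{\ii\theta x}$ with $\theta=\frac52\sqrt N$. Put $y_j=\E g(V_j)$ and $\omega=\E e^{\ii\theta B}$. We have $g(0)=0$ and
\[
 g'(x)=\ii\theta g(x)+\chi'(x)e^{\ii\theta x},\qquad
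 g(x+b)=e^{\ii\theta b}g(x)+\big(\chi(x+b)-\chi(x)\big)e^{\ii\theta(x+b)} .
\]
By \eqref{e:flux}, each of the two remainder terms contributes at most $3\sigma^2$ in total to the equations \eqref{e:bal}. Hence
\[
 \sum_i\pi_i(C_{ij}+\omega D_{ij})y_i=\ii\theta\pi_jy_j+\varepsilon_j,\qquad \sum_j|\varepsilon_j|\le6\sigma^2<\frac3{8N}.
\]
Multiply by $\overline{y_j}$ and sum over $j$. In the notation of Lemma~\ref{l:sector}, $\mathcal Q$ lies within $3/(8N)$ of $\ii\theta\sum_j\pi_j|y_j|^2$. In particular, $\mathcal E<3/(8N)$. That lemma and \eqref{e:lambda} now give
\begin{equation}\label{e:upper}
 \theta\sum_j\pi_j|y_j|^2\le\frac3{8N}+\frac18+\sqrt{2N\cdot\frac{4N}3\cdot\frac3{8N}}\le\frac5{16}+\sqrt N .
\end{equation}
On the other hand,
\[
 |\E g(V)|\ge\E\cos\big(\theta(V-1)\big)-\E\big(1-\chi(V)\big)\ge1-\frac{\theta^2\sigma^2}2-\sigma^2>1-\frac{25}{128}-\frac1{32}>\frac34 .
\]
Since $\sum_j\pi_j|y_j|^2\ge|\E g(V)|^2$, the left-hand side of \eqref{e:upper} exceeds $\frac{45}{32}\sqrt N$. This is larger than $\frac5{16}+\sqrt N$, a contradiction.
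\end{proof}

\begin{thebibliography}{99}
\bibitem{aldous87} D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3:467--473, 1987.
\bibitem{asanjarani21} A. Asanjarani, Y. Nazarathy, and P. Taylor. A survey of parameter and state estimation in queues. \emph{Queueing Systems}, 97:39--80, 2021. arXiv:2012.14614.
\bibitem{asmussen00} S. Asmussen. Matrix-analytic models and their analysis. \emph{Scandinavian Journal of Statistics}, 27:193--226, 2000.
\bibitem{asmussenAPQ} S. Asmussen. \emph{Applied Probability and Queues}. Springer, second edition, 2003.
\bibitem{brown90} M. Brown. Error bounds for exponential approximations of geometric convolutions. \emph{Annals of Probability}, 18:1388--1402, 1990.
\bibitem{dd46} N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 10:167--184, 1946.
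\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem{horvath15} I. Horv\'ath and M. Telek. A constructive proof of the phase-type characterization theorem. arXiv:1502.00521, 2015.
\bibitem{kalpazidou} S. L. Kalpazidou. \emph{Cycle Representations of Markov Processes}. Springer, 1995.
\bibitem{neuts81} M. F. Neuts. \emph{Matrix-Geometric Solutions in Stochastic Models}. Johns Hopkins University Press, 1981.
\bibitem{ocinneide90} C. A. O'Cinneide. Characterization of phase-type distributions. \emph{Stochastic Models}, 6:1--57, 1990.
\bibitem{ocinneide91} C. A. O'Cinneide. Phase-type distributions and majorization. \emph{Annals of Applied Probability}, 1:219--227, 1991.
\bibitem{ramaswami90} V. Ramaswami. From the matrix-geometric to the matrix-exponential. \emph{Queueing Systems}, 6:229--260, 1990.
\bibitem{vavz} E. Vatamidou, I. Adan, M. Vlasiou, and B. Zwart. Corrected phase-type approximations of heavy-tailed queueing models in a Markovian environment. arXiv:1405.0138, 2014.
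\end{thebibliography}

\end{document}
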